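# Minimax-Optimal $\pi$ Learning Using State and Action Features

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bilinear $\pi$ learning (Chen, Li and Wang, 2018) solves a large average-reward Markov decision process with a generative model, $D$ state features and $U$ action features. When the features realize the optimal value function and the optimal stationary distribution, its sample bound is $\tilde{\mathcal O}(\tau^2t_{mix}^2D(U+c_\Phi^2)/\epsilon^2)$. Here $\tau$ bounds ratios of stationary probabilities and $c_\Phi$ measures the conditioning of the features. We give a polynomial-time algorithm that needs $\tilde{\mathcal O}(t_{mix}DU/\epsilon^2)$ samples plus a polynomial start-up cost, with no dependence on $\tau$ or $c_\Phi$. The leading term is minimax optimal up to logarithms. A second algorithm, based on exhaustive search, has no start-up cost and tolerates misspecified features. It needs $\tilde{\mathcal O}(\sqrt\tau\,t_{mix}DU/\epsilon^2)$ samples and removes the factor $\tau$ from the value approximation error.

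## 1 Introduction

Consider a Markov decision process (MDP) with state space $\mathcal S$ and action space $\mathcal A$. The learner has a *generative model*: a query $(s,a)$ returns the reward and a random next state. It seeks a stationary policy whose long-run average reward is within $\epsilon$ of the best possible. If every policy mixes within $t_{mix}$ steps, this takes $\tilde\Theta(t_{mix}|\mathcal S||\mathcal A|/\epsilon^2)$ queries (Jin and Sidford, 2021; Wang et al., 2024).

For spaces too large to enumerate, Chen, Li and Wang (2018), henceforth CLW, model the optimal value function linearly in $D$ state features. They model the optimal state-action distribution bilinearly in these and $U$ action features. Their bound replaces $|\mathcal S||\mathcal A|$ by $DU$, but it has an extra factor $t_{mix}$, a conditioning constant $c_\Phi$, and a factor $\tau^2$.

The last factor is the most serious, because $\tau$ can be exponential in $|\mathcal S|$ and is infinite if some policy has a transient state. Bas-Serrano and Neu (2020) showed that, under realizability alone, an accurate solution of the reduced saddle-point problem can yield a poor policy. We show that the tabular rate is nevertheless attainable by a different method.

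**Contributions.** The table omits logarithmic factors. In it, $\epsilon_v$ and $\epsilon_\mu$ are the approximation errors of the two models, and $H\le 2t_{mix}$ bounds the optimal value function.

| Result | Queries | Expected loss |
|---|---|---|
| CLW, Theorems 3 and 4 | $\tau^2t_{mix}^2D(U+c_\Phi^2)/\epsilon^2$ | $\epsilon+\tau\epsilon_v+\tau t_{mix}\epsilon_\mu$ |
| Theorem 1 (realizable, no bound on $\tau$) | $t_{mix}DU/\epsilon^2+t_{mix}^8D^4U$ | $\epsilon$ |
| Theorem 2 | $\sqrt\tau\,HDU/\epsilon^2$ | $\epsilon+\epsilon_v+\tau H\epsilon_\mu$ |
| Theorem 3 (lower bound) | $t_{mix}DU/\epsilon^2$ | $\epsilon$ |

- Our main result, Theorem 1, settles the realizable case up to logarithms for $\epsilon\le D^{-3/2}t_{mix}^{-7/2}$. Rollouts can detect the errors that the saddle-point problem misses, but rollouts of the true reward are too noisy for this rate. Our algorithm instead rolls out a *surrogate* reward of small variance. It audits the surrogate against observed rewards and discards feature pairs that overstate it.
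- Theorem 2 holds under the assumptions of CLW at every accuracy. It improves $\tau^2$ to $\sqrt\tau$, $t_{mix}^2$ to $H$, and $\tau\epsilon_v$ to $\epsilon_v$, and it removes $c_\Phi$. Its algorithm is not computationally efficient.

**Notations.** We write $t=t_{mix}$, $K=DU$, $d=D+2$ and $[n]=\{1,\dots,n\}$. For a transition $z=(s,a,s')$, let $r(z)=r_a(s)$ and $\nabla v(z)=v(s')-v(s)$. For a state-action distribution $\mu$, $\mathbf E_\mu$ averages over $(s,a)\sim\mu$ and $s'\sim P_a(s,\cdot)$. The pseudoinverse of $\Sigma$ is $\Sigma^+$. The notation $\tilde{\mathcal O}$ hides polylogarithmic factors in $D,U,1/\epsilon$ and in $t$ (Theorem 1) or $H,\tau$ (Theorem 2). It hides no dependence on $|\mathcal S|$ or $|\mathcal A|$.

## 2 Preliminaries

### 2.1 Average-Reward MDP and Bellman Equation

The spaces $\mathcal S,\mathcal A$ are finite, the transition probabilities are $P_a(s,s')$, and the rewards are $r_a(s)\in[0,1]$. We assume that each stationary policy $\pi$ has a unique stationary state distribution $\nu^\pi$. Its state-action distribution is $\mu^\pi$ and its average reward is $\bar v^\pi$.

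Let $\nu^*,\mu^*,\bar v^*$ belong to an optimal policy, and let $v^*$ solve the Bellman equation (Puterman, 2014). Then

$$\Delta(s,a):=\bar v^*-r_a(s)-\mathbf E[\nabla v^*\mid s,a]\ge0,\qquad \bar v^*-\bar v^\pi=\mathbf E_{\mu^\pi}\Delta. \tag{1}$$

In particular, $\Delta$ vanishes on the support of $\mu^*$.

### 2.2 Three Standard Facts

**(F1)** If $\mu$ is stationary for some policy, then $\mathbf E_\mu\nabla v=0$. Moreover, for every constant $b$,
$$\mathbf E_\mu(\nabla v)^2=-2\,\mathbf E_\mu[(v(s)-b)\nabla v].$$
Both identities hold because $s$ and $s'$ have the same law.

**(F2)** We have $e^{x-x^2}\le1+x$ for $x\ge-1/2$. Let $X_1,X_2,\dots$ be martingale differences with $\lambda|X_l|\le1/2$. Ville's inequality for $\prod_l(1-\lambda X_l)$ then shows that, with probability at least $1-e^{-\iota}$,
$$\sum_{l\le m}(X_l+\lambda X_l^2)\ge-\iota/\lambda\quad\text{for all }m.$$

**(F3)** A sum $Y$ of independent $[0,1]$-valued variables satisfies the Chernoff bounds $\Pr(Y>2\mathbf EY+\iota)\le e^{-\iota}$ and $\Pr(Y\le\mathbf EY/2-\iota)\le e^{-\iota}$.

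## 3 The Bilinear Model

### 3.1 State and Action Features

**Assumption 1** (Features). *The features $\phi_1,\dots,\phi_D$ and $\psi_1,\dots,\psi_U$ are probability distributions on $\mathcal S$ and $\mathcal A$, respectively. The learner can evaluate them and sample from them.*

Linear independence is not required. Let $q_{i,u}(s,a)=\phi_i(s)\psi_u(a)$, and let $\mathcal V$ be the span of $\phi_1,\dots,\phi_D$ and the constant function.

### 3.2 Realizability

Define the approximation errors
$$\epsilon_v=\min_{v\in\mathcal V}\|v-v^*\|_\infty,\qquad \epsilon_\mu=\min_{\tilde\mu}\Big\|\sum_{i,u}\tilde\mu_{i,u}q_{i,u}-\mu^*\Big\|_1,$$
where $\tilde\mu$ ranges over distributions on $[D]\times[U]$. CLW minimize over subsets of these sets, so their errors are at least as large.

**Definition 1.** *The MDP is realizable if $\epsilon_v=\epsilon_\mu=0$.*

In that case we fix a representation $\mu^*=\sum\tilde\mu^*_{i,u}q_{i,u}$. If $\tilde\mu^*_{i,u}>0$, then $\Delta=0$ on the entire support of $q_{i,u}$. Such a pair satisfies the Bellman equation wherever any policy uses it, and this is what the audit checks.

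## 4 Audited $\pi$ Learning

### 4.1 The Algorithm

The algorithm has three components. Its numerical parameters are given in (6).

**Pilot estimate.** For each $m\in\{1,2,4,\dots,M\}$, draw $KdM/m$ independent *blocks*. A block consists of a pair $(s,a)\sim K^{-1}\sum q_{i,u}$ and $m$ independent successors $s'_1,\dots,s'_m$. Minimize $\bar v$ over $(v,\bar v)\in\mathcal V\times[0,1]$, subject to the following for every block:

$$|v|\le2t\ \text{ at }s,s'_1,\dots,s'_m,\qquad r_a(s)+\frac1m\sum_lv(s'_l)-v(s)-\bar v\le\gamma_m:=4t\sqrt{\iota/m}. \tag{2}$$

This linear program is always feasible, since $(0,1)$ satisfies it. Let $\bar v_0$ be its value and let $v_0$ be a minimizer clipped to $[-2t,2t]$. Define
$$y=r+\nabla v_0-\bar v_0,\qquad x=(\nabla\phi_1,\dots,\nabla\phi_D,\nabla v_0,1)^\top\in\mathbb R^d.$$

**Labels and policies.** A *label* is a triple $j=(i,u,\rho)$, where $\rho$ is a guess for the squared pilot error under $q_j:=q_{i,u}$. The guess ranges over $\rho_0,2\rho_0,4\rho_0,\dots$, up to the first value that is at least $3B^2$. There are $J=\tilde{\mathcal O}(K)$ labels.

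Weights $\theta\in\mathbb R_+^J$ define a bilinear policy $\pi_\theta$. At state $s$ it draws $j=(i,u,\rho)$ with probability proportional to $\theta_j\phi_i(s)$, and then draws $a\sim\psi_u$. If all these products vanish, it uses a null label $\bot$ and draws $a\sim\psi_1$.

**Surrogate reward.** For each label $j$, draw two independent samples of $n_0$ transitions from $q_j$. Let $\Sigma_j$ be the average of $xx^\top$ over the first sample, and let $\hat{\mathbf E}_j$ denote the average over the second. Call $z$ *regular for $j$* if $x(z)$ lies in the range of $\Sigma_j$ and $\rho\,x^\top\Sigma_j^+x\le B/\kappa$. Put

$$(x_j,h_j)=\begin{cases}\big(\sqrt\rho\,(\Sigma_j^+)^{1/2}x,\ \ \rho\,x^\top\Sigma_j^+x\big)&\text{on regular transitions},\\ (0,\ B/\kappa)&\text{otherwise}.\end{cases}$$

Define a penalty and a confidence set by
$$p_j=2\lambda y^2+3\kappa h_j,\qquad \Omega_j=\big\{\omega\in\mathbb R^d:\ \|\omega\|_2\le1,\ \hat{\mathbf E}_j[\omega^\top x_j-y+p_j]\ge-\epsilon\big\}.$$
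Vectors $\omega_j\in\Omega_j$ determine the surrogate reward of a labeled transition:

$$c(j,z)=\omega_j^\top x_j(z)-p_j(z)-\kappa h_j(z),\qquad c(\bot,z)=y(z). \tag{3}$$

---

**Algorithm 1** Audited $\pi$ Learning

1. Compute the pilot estimate and the sets $\Omega_j$.
2. For each label, set $\theta_j=1$ and $Z_j=0$. If $\Omega_j$ is empty, reset $\theta_j=0$ and $\Omega_j=\{0\}$. Choose any $\omega_j\in\Omega_j$.
3. **For** $n=1,\dots,N$, freeze $\pi^n=\pi_\theta$ and the surrogate $c^n$, and perform two steps.
   - *Rollout.* Draw $j_n=(i,u,\rho)$ uniformly, and generate two trajectories of $L$ labeled transitions. The first begins with a transition from $q_{j_n}$ labeled $j_n$, and then follows $\pi^n$. The second begins at $s\sim\phi_i$ and follows $\pi^n$ throughout. With surrogate rewards $c_l$ and $c'_l$ along them, set
   $$G_n=\sum_{l=0}^{L-1}\Big[c_l-c'_l-\zeta(L-l)\big(c_l^2-c_l'^2\big)\Big],\qquad\theta_{j_n}\leftarrow\theta_{j_n}(1+\beta G_n). \tag{4}$$
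   - *Audit.* Run $\pi^n$ for $2L$ steps from any state and retain the last $L$ transitions. For each label $j$, summing over the retained transitions labeled $j$, set
   $$Z_j\leftarrow Z_j+\sum(y-c^n),\qquad\omega_j\leftarrow\Pi_{\Omega_j}\Big(\omega_j-\alpha\sum x_j\Big),$$
   where $\Pi$ is Euclidean projection. If $Z_j<-\Gamma$, set $\theta_j=0$.
4. **Output** $\hat\pi=\pi^n$ for a uniformly random $n\in[N]$.

---

### 4.2 A Multiscale Test for Misspecified Features

The second algorithm takes as input $\epsilon$, the ratio $\tau$ of Assumption 2 below, and a bound $H\ge\max\{1,\|v^*\|_\infty\}$. Its parameters are separate from those of Algorithm 1.

Let $Q=\lceil\tau HD/\epsilon\rceil$. A *rule* $g$ is given by $w\in[Q]^D$ and a map $u(\cdot):[D]\to[U]$. At state $s$ it draws $i$ with probability proportional to $w_i\phi_i(s)$, selects $u=u(i)$, and plays $a\sim\psi_u$. If all $\phi_i(s)$ vanish, it selects $u=1$.

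A *candidate* is a triple $(v,\bar v,g)$. Here $g$ is a rule, $\bar v\in\epsilon\mathbb Z\cap[0,1]$, and $v$ belongs to a sup-norm $\epsilon$-net of $\{v\in\mathcal V:\|v\|_\infty\le2H\}$. The net can be chosen inside this ball with at most $(1+4H/\epsilon)^{D+1}$ points. The candidate set $\mathcal C$ therefore satisfies
$$\Lambda:=\log(300H|\mathcal C|/\epsilon^4)=\tilde{\mathcal O}(D).$$

---

**Algorithm 2** Multiscale Bellman Test

**For** each level $\eta=\epsilon,2\epsilon,4\epsilon,\dots$ not exceeding $1$:

1. Set $\lambda=\eta/(72H)$, and let $M$ be the least power of two with $M\ge1/(\lambda\eta)$. Set $\iota=\log(2U\sqrt\tau M)$ and $\gamma_m=\iota/(\lambda m)$.
2. For each scale $m\in\{1,2,4,\dots,M\}$, draw $\lceil\sqrt\tau M\Lambda/m\rceil$ independent blocks. A block consists of a uniform state $s$ and, for every $u$, $m$ independent transitions from $s$ with $a\sim\psi_u$. Let $\hat{\mathbf E}_u$ average over these transitions.
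3. For a candidate $(v,\bar v,g)$, put $y=r+\nabla v-\bar v$. The candidate *fails* a block if, with $u'$ drawn afresh by $g$ at $s$,
$$\max_u\hat{\mathbf E}_u[y-\lambda y^2]>2\eta+2\gamma_m\quad\text{or}\quad\hat{\mathbf E}_{u'}[-y-\lambda y^2]>2\eta+2\gamma_m. \tag{5}$$
4. If some candidate fails at most $9\Lambda$ blocks at every scale, accept it and **output** its rule.

If no candidate is ever accepted, output any rule.

---

### 4.3 Computational Efficiency

Algorithm 1 solves one linear program with $d$ variables and polynomially many constraints. Its other nontrivial operations are factorizations of $d\times d$ matrices and projections onto the intersection of a ball and a halfspace. It therefore runs in polynomial time and never enumerates states or actions. It does store samples, so it gives up the $\mathcal O(DU)$ memory of CLW.

Algorithm 2 searches a set of size exponential in $D$. Its guarantee is purely statistical.

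## 5 Sample Complexity

### 5.1 Assumptions

CLW use both of the following conditions. Each of our upper bounds needs only one.

**Assumption 2** (Bounded Ergodicity Ratio). *For all $\pi$ and $s$, we have $\tau^{-1/2}\le|\mathcal S|\,\nu^\pi(s)\le\tau^{1/2}$.*

**Assumption 3** (Mixing). *For a known integer $t\ge1$, every stationary policy $\pi$ and every initial state, the state after $t$ steps is within total variation distance $1/4$ of $\nu^\pi$.*

Under Assumption 3, the distance after $l$ steps is at most $2^{-\lfloor l/t\rfloor}$ (Levin and Peres, 2017, Section 4.5). Since $v^*$ solves the Poisson equation of a greedy policy, we may shift it so that $\|v^*\|_\infty\le2t$.

For $0<\epsilon\le1/(10Dt^3)$, Algorithm 1 takes $M$ to be the least power of two with $M\ge D^2t^8$, and

$$\begin{gathered}
\iota=\log\frac{3KdM}{\epsilon^2},\quad B=10t,\quad\rho_0=\frac1{Dt^2},\quad\lambda=\frac\epsilon t,\quad\kappa=\epsilon t^2,\quad n_0=\Big\lceil\frac{\iota t}{\epsilon^2}\Big\rceil,\quad N=\Big\lceil\frac J{\epsilon^2}\Big\rceil,\\
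L=1+t\Big\lceil2\log_2\frac1\epsilon\Big\rceil,\quad\alpha=\frac\kappa L,\quad\zeta=\frac\kappa{6L},\quad\beta=\frac\zeta{16L},\quad\Gamma=\frac\iota\lambda+\frac2\alpha.
\end{gathered}\tag{6}$$

After $L-1$ steps, every policy is within distance $\epsilon^2$ of stationarity. Direct substitution also gives

$$\lambda\le\epsilon\le\kappa\le1/B,\qquad B/\kappa\le n_0\rho_0,\qquad B^2\iota/n_0\le\rho_0. \tag{7}$$

We have $|y|\le5t$, $\|x_j\|_2^2\le h_j\le\kappa^{-2}$ and $2\lambda y^2\le5\rho_0$. Hence

$$|c(j,z)|\le5\sqrt{h_j(z)}+5\rho_0\quad(j\ne\bot),\qquad|c|\le6/\kappa\quad\text{always}. \tag{8}$$

### 5.2 Convergence to the Optimal Policy: The Realizable Case

**Theorem 1.** *Suppose that Assumptions 1 and 3 hold and the MDP is realizable. For $0<\epsilon\le1/(10Dt^3)$, Algorithm 1 makes*
$$\tilde{\mathcal O}\Big(\frac{t_{mix}DU}{\epsilon^2}+t_{mix}^8D^4U\Big)$$
*queries, and its output satisfies $\bar v^*-\mathbf E\bar v^{\hat\pi}=\tilde{\mathcal O}(\epsilon)$.*

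To obtain loss at most $\epsilon$ for an arbitrary $\epsilon\in(0,1)$, run the algorithm at accuracy $\min\{\epsilon/\mathrm{polylog},\,1/(10Dt^3)\}$. The displayed query bound still holds.

The proof uses three lemmas, which are proved in the appendix. Define
$$y^*=r+\nabla v^*-\bar v^*,\qquad f=y-y^*,\qquad\sigma^2=\mathbf E_{\mu^*}f^2.$$
The pilot error $f$ is a linear function of $x$, and $|f|\le B$. On the support of $\mu^*$, the remainder $y^*$ is conditionally centered noise.

**Lemma 1** (Pilot). $\mathbf E\sigma^2=\tilde{\mathcal O}(1/(Dt^2))$.

Now condition on the pilot. For each pair with $\tilde\mu^*_{i,u}>0$, let $\rho$ be the least grid value that is at least $2\mathbf E_{q_{i,u}}f^2+\rho_0$. Call $j=(i,u,\rho)$ a *reference label* and set $\theta^*_j=\tilde\mu^*_{i,u}$. Set $\theta_j^*=0$ for all other labels.

Let $\mathcal E_n$ be the event that all reference labels have positive weight at the start of round $n$. Define
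$$C_*^n=\sum_j\theta^*_j\,\mathbf E_{q_j}c^n(j,z),\qquad V_*^n=\sum_j\theta^*_j\,\mathbf E_{q_j}c^n(j,z)^2.$$
Let $C_\infty^n$ be the stationary mean of $c^n$ under $\pi^n$.

**Lemma 2** (Survival and Optimism). *For every $n$, we have $\Pr(\mathcal E_n)\ge1-\epsilon^2$ and*
$$\mathbf E\big[\mathbf 1_{\mathcal E_n}(C_*^n-\kappa V_*^n)\big]\ge\bar v^*-\bar v_0-\mathcal O\big(\epsilon(1+Dt^2\sigma^2)\big).$$

**Lemma 3** (Surrogate Regret).
$$\frac1N\sum_{n=1}^N\mathbf E\big[\mathbf 1_{\mathcal E_n}(C_*^n-\kappa V_*^n-C_\infty^n)\big]\le\frac{J\log J}{\beta N}+12\epsilon=\tilde{\mathcal O}(\epsilon).$$

*Proof of Theorem 1.* Condition on the pilot. By (7), (8) and Lemma 2, $|\mathbf E[\mathbf 1_{\mathcal E_n^c}C^n_\infty]|\le6\epsilon$. Lemmas 2 and 3 therefore give

$$\frac1N\sum_n\mathbf EC^n_\infty\ge\bar v^*-\bar v_0-\tilde{\mathcal O}\big(\epsilon(1+Dt^2\sigma^2)\big). \tag{9}$$

The audit converts this into a bound on the true reward. We have $|y-c^n|\le7/\kappa$, and no later policy uses a label once $Z_j<-\Gamma$. Every final balance thus satisfies $Z_j\ge-\Gamma-7L/\kappa$. Null labels contribute zero to $y-c^n$. The sum of $y-c^n$ over all $NL$ retained transitions is consequently at least $-J(\Gamma+7L/\kappa)$.

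By (F1), the stationary mean of $y-c^n$ under $\pi^n$ is $\bar v^{\pi^n}-\bar v_0-C^n_\infty$. Given the history before round $n$, its mean on each retained transition is within $14\epsilon^2/\kappa\le14\epsilon$ of this value. Hence

$$\frac1N\sum_n\mathbf E\big[\bar v^{\pi^n}-\bar v_0-C^n_\infty\big]\ge-14\epsilon-\frac{J(\Gamma+7L/\kappa)}{NL}\ge-(\iota+23)\epsilon. \tag{10}$$

Add (9) and (10), average over the pilot, and apply Lemma 1. This proves the bound on the loss.

The pilot uses $KdM(1+\log_2M)=\tilde{\mathcal O}(t^8D^4U)$ queries. The rest of the algorithm uses $2Jn_0+4LN=\tilde{\mathcal O}(tDU/\epsilon^2)$. $\square$

### 5.3 Convergence to an Approximately Optimal Policy: The Unrealizable Case

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold and $H\ge\max\{1,\|v^*\|_\infty\}$. For every $\epsilon\in(0,1)$, Algorithm 2 makes $\tilde{\mathcal O}(\sqrt\tau HDU/\epsilon^2)$ queries, and its output satisfies*
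$$\bar v^*-\mathbf E\bar v^{\hat\pi}=\tilde{\mathcal O}(\epsilon+\epsilon_v+\tau H\epsilon_\mu).$$

The algorithm does not need to know $\epsilon_v$ or $\epsilon_\mu$. Under Assumption 3 one may take $H=2t$.

The proof is in Appendix D. Large Bellman residuals on rare states are caught by many short blocks, and small residuals on common states are caught by a few long blocks. Changing to a stationary distribution multiplies probabilities by at most $\sqrt\tau$, so it suffices to multiply the number of blocks by $\sqrt\tau$.

### 5.4 Optimality

The tabular lower bound of Jin and Sidford (2021) has the order $tDU/\epsilon^2$. Appendix E gives a short proof, by the standard method, of a version that also satisfies all the assumptions of CLW.

**Theorem 3.** *Let $D\ge2$ be even, $U\ge2$, $t\ge3$ and $\epsilon\le1/64$. There is a family of realizable MDPs with identity features, satisfying Assumptions 1–3 with $\tau=4$, on which guaranteeing expected loss at most $\epsilon$ requires a budget of $\Omega(tDU/\epsilon^2)$ queries.*

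Up to logarithms, Theorem 1 is therefore optimal when also $\epsilon\le D^{-3/2}t^{-7/2}$. For bounded $\tau$, Theorem 2 is optimal throughout the range of Theorem 3.

## 6 Related Literature

The model is due to CLW, who build on Wang (2017). In the tabular case, Jin and Sidford (2020) removed $\tau$. Wang et al. (2024) and Zurek and Chen (2024) obtained the optimal dependence on the mixing time and on the span of $v^*$, respectively. These bounds scale with $|\mathcal S||\mathcal A|$.

Guarantees with features have used further structure. Bas-Serrano and Neu (2020) assume a coherence condition and known transitions. Shariff and Szepesvári (2020) and Neu and Okolo (2023) assume core sets. In discounted offline learning, Zhan et al. (2022) assume that a regularized solution is realizable, and their unregularized result uses two-sided coverage similar to Assumption 2. Chen and Jiang (2022) and Ozdaglar et al. (2023) use action gaps or completeness conditions.

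For average reward, Arda and Eryilmaz (2026) obtain $\tilde{\mathcal O}(t_{mix}^3d'\bar\chi^3/\epsilon^2)$ from a single trajectory, with a $d'$-dimensional critic and a mismatch coefficient $\bar\chi$. Their cubic lower bound concerns estimation of the critic, which our algorithms do not require. Closest to Algorithm 2 is the method of Mhammedi et al. (2024), which tests Bellman residuals by resampling at one scale and has rate $\epsilon^{-4}$. To our knowledge, Theorem 1 is the first to reach the tabular rate from mixing and realizability of $(v^*,\mu^*)$ alone.

Several ingredients are borrowed:

- The pilot uses constraint sampling (de Farias and Van Roy, 2004), and it serves as a reference value for variance reduction, as in Sidford et al. (2018).
- The allocation across scales is Levin's work investment strategy (see Goldreich, 2014).
- The rollout identity is a form of the performance difference lemma (Kakade and Langford, 2002). Related reductions to online learning appear in Cheng et al. (2020) and Neu and Okolo (2023).
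- The two updates are Prod (Cesa-Bianchi et al., 2007) and online gradient descent (Zinkevich, 2003).
- The quadratic correction in (4) resembles the propagated bonuses of Luo et al. (2021). The audit resembles elimination in model selection (Pacchiano et al., 2020).
- The leverage argument follows Cohen et al. (2015), and (F1) plays the role of the total variance bound of Azar et al. (2013).

The main new element is the audited surrogate. It lets the rollouts work with a signal of small variance, while the noisy rewards enter only through one-step tests.

## 7 Summary

Under realizability and mixing, learning with bilinear features costs $\tilde\Theta(t_{mix}DU/\epsilon^2)$ queries for small $\epsilon$, and polynomial time suffices. Under the assumptions of CLW, $\tilde{\mathcal O}(\sqrt\tau\,t_{mix}DU/\epsilon^2)$ queries suffice at every accuracy, including with misspecified features.

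Three questions remain open. We do not know the smallest possible start-up cost in Theorem 1, or how much misspecification that theorem can tolerate. We also do not know whether the guarantee of Theorem 2 can be achieved in polynomial time.

## A Proof of Lemma 1

By (1) and Hoeffding's inequality, $(v^*,\bar v^*)$ violates (2) on a given block with probability at most $e^{-2\iota}$. There are at most $2KdM$ blocks. Thus $\bar v_0\le\bar v^*$ with probability at least $1-\epsilon^2$.

We use the $\epsilon$-net theorem (Blumer et al., 1989) in the following form. Suppose that a class of sets cuts out at most $F$ subsets of any $2n$ points, and let $\delta\le1/2$. Then, with probability at least $1-\delta$, every set in the class that is missed by $n$ i.i.d. samples has measure $\mathcal O(\log(F/\delta)/n)$.

At scale $m$, apply this to the sets of blocks violated by the various $(v,\bar v)$. A block imposes $2m+3$ affine inequalities on $d$ variables, so $F\le(2n(2m+3)+1)^d$. Take a union bound over the scales. With probability at least $1-\epsilon^2$, for every $m$, the minimizer violates a fresh block of scale $m$ with probability $\tilde{\mathcal O}(m/(KM))$.

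Assume both events, and let $\bar y(s,a)=\mathbf E[y\mid s,a]$. Suppose $\bar y(s,a)>2\gamma_m$. By Hoeffding's inequality, the average of $y$ over a fresh block at $(s,a)$ exceeds $\gamma_m$ with probability at least $1/2$. The minimizer violates every such block: either it exceeds $2t$ in absolute value at a state of the block, or it equals $v_0$ on the whole block.

Since $\mu^*\le\sum q_{i,u}$, it follows that $\mu^*(\bar y>2\gamma_m)=\tilde{\mathcal O}(m/M)$. Also $\bar y\le5t\le2\gamma_1$. Summing over the scales gives
$$\mathbf E_{\mu^*}\bar y_+\le2\gamma_M+\sum_{m=2,4,\dots,M}2\gamma_{m/2}\,\tilde{\mathcal O}(m/M)=\tilde{\mathcal O}(t/\sqrt M).$$

Put $b=\bar v^*-\bar v_0\in[0,1]$. By (F1), $\mathbf E_{\mu^*}\bar y=b\ge0$, and so $b\le\mathbf E_{\mu^*}|\bar y|\le2\mathbf E_{\mu^*}\bar y_+$.

We have $f=\nabla(v_0-v^*)+b$. On the support of $\mu^*$, the first term has conditional mean $\bar y-b$. Applying (F1) with $\|v_0-v^*\|_\infty\le4t$ gives
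$$\sigma^2\le8t\,\mathbf E_{\mu^*}|\bar y-b|+b^2=\tilde{\mathcal O}(t^2/\sqrt M)=\tilde{\mathcal O}(1/(Dt^2)).$$
The two failure events add at most $2\epsilon^2B^2\le2/(Dt^2)$ to $\mathbf E\sigma^2$. $\square$

## B Proof of Lemma 2

**Survival.** Fix a reference label $j=(i,u,\rho)$. Write $f=w^\top x$ and put $\omega^*=\rho^{-1/2}\Sigma_j^{1/2}w$. By (F3) and (7), with probability at least $1-e^{-\iota}$,
$$w^\top\Sigma_jw\le2\mathbf E_{q_j}f^2+B^2\iota/n_0\le\rho.$$
On this event $\|\omega^*\|_2\le1$.

On regular transitions we then have $f=\omega^{*\top}x_j$ and $f^2\le h_j$. On the others, $x_j=0$, $|f|\le B=\kappa h_j$ and $f^2\le B^2\le h_j$. In both cases, $y^{*2}\le2y^2+2f^2$ and $\lambda\le\kappa$ give

$$|y-\omega^{*\top}x_j-y^*|+\lambda y^{*2}\le\kappa h_j+2\lambda y^2+2\lambda h_j\le p_j. \tag{11}$$

Every transition labeled $j$ starts in the support of $q_j$, where $\mathbf E[y^*\mid s,a]=0$. Also $\lambda|y^*|\le5\epsilon\le1/2$. We can therefore apply (F2) twice.

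First apply it to $-y^*$ on the second sample. With probability at least $1-e^{-\iota}$, inequality (11) gives
$$\hat{\mathbf E}_j[\omega^{*\top}x_j-y+p_j]\ge\hat{\mathbf E}_j[-y^*+\lambda y^{*2}]\ge-\frac\iota{\lambda n_0}\ge-\epsilon.$$
Thus $\omega^*\in\Omega_j$, and the label starts with weight one.

Next consider the audits. Let $X_n$ be the sum of $x_j$ over the retained transitions labeled $j$ in round $n$. By Cauchy–Schwarz, $\|X_n\|_2^2$ is at most $L$ times the corresponding sum of $h_j$. Projection is nonexpansive, so telescoping $\|\omega_j^n-\omega^*\|_2^2$ over any initial segment of rounds gives
$$\sum_n(\omega_j^n-\omega^*)^\top X_n\le\frac2\alpha+\frac\alpha2\sum_n\|X_n\|_2^2\le\frac2\alpha+\kappa\sum h_j.$$
Here and below, unindexed sums run over all retained transitions labeled $j$ so far. By (3) and (11),
$$Z_j\ge\sum(y-\omega^{*\top}x_j+p_j)-\frac2\alpha\ge\sum(y^*+\lambda y^{*2})-\frac2\alpha.$$
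By (F2), with probability at least $1-e^{-\iota}$, the right side never falls below $-\Gamma$.

There are at most $K$ reference labels. Hence $\Pr(\mathcal E_n^c)\le3Ke^{-\iota}\le\epsilon^2$.

**Mean of $h_j$.** Let $x$ come from a fresh transition from $q_j$. Put $\ell=x^\top(n_0\Sigma_j)^+x$ if $x$ is in the range of $\Sigma_j$, and $\ell=\infty$ otherwise. The leverage of $x$ among itself and the first sample is
$$x^\top(n_0\Sigma_j+xx^\top)^+x=\frac\ell{1+\ell}\ge\frac12\min\{\ell,1\}.$$
The $n_0+1$ leverages are exchangeable and sum to at most $d$. Therefore $\mathbf E\min\{\ell,1\}\le2d/n_0$.

By (7), $h_j=\min\{\rho n_0\ell,B/\kappa\}\le\rho n_0\min\{\ell,1\}$, so $h_j$ has mean at most $2d\rho$. The reference labels depend only on the pilot, and they satisfy $\rho\le4\mathbf E_{q_j}f^2+2\rho_0$. Consequently

$$\bar h:=\sum_j\theta_j^*\,\mathbf E\,\mathbf E_{q_j}h_j\le2d(4\sigma^2+2\rho_0)=\mathcal O(D\sigma^2+t^{-2}). \tag{12}$$

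**Optimism.** On $\mathcal E_n$, each reference vector $\omega_j^n$ satisfies the original constraints defining $\Omega_j$. By (8), $c^n(j,z)^2\le50(h_j+\rho_0)$. Thus, on $\mathcal E_n$, the quantity $C_*^n-\kappa V_*^n$ is at least
$$\Xi=\sum_j\theta_j^*\Big\{\hat{\mathbf E}_j[y-p_j]-\epsilon-\|\hat{\mathbf E}_jx_j-\mathbf E_{q_j}x_j\|_2-\mathbf E_{q_j}[p_j+51\kappa h_j]-50\kappa\rho_0\Big\}.$$
Since $|\Xi|=\mathcal O(1/\epsilon)$, we have $\mathbf E[\mathbf 1_{\mathcal E_n}\Xi]\ge\mathbf E\Xi-\mathcal O(\epsilon)$.

The second sample is independent of the functions $x_j$ and $p_j$. Using $\sum_j\theta_j^*q_j=\mu^*$ and Jensen's inequality, we obtain
$$\mathbf E\Xi\ge\bar v^*-\bar v_0-\epsilon-\sqrt{\bar h/n_0}-4\lambda\mathbf E_{\mu^*}y^2-57\kappa\bar h-50\kappa\rho_0.$$

On the support of $\mu^*$, the conditional mean of $\nabla v^*$ is $\bar v^*-r\in[-1,1]$, and $y^*$ is $\nabla v^*$ minus that mean. Hence (F1) gives $\mathbf E_{\mu^*}y^{*2}\le\mathbf E_{\mu^*}(\nabla v^*)^2\le4t$, and so $\mathbf E_{\mu^*}y^2\le8t+2\sigma^2$.

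Finally, $\sqrt{\bar h/n_0}\le\epsilon(1+\bar h)$. Substituting (6) and (12) completes the proof. $\square$

## C Proof of Lemma 3

Condition on the history before round $n$, and drop the index $n$.

**The total weight has no upward drift.** Suppose that $\theta\ne0$ and that the starting label is drawn proportionally to $\theta$. Its conditional law given the starting state is exactly the label distribution of $\pi_\theta$. The two trajectories in (4) then have the same marginal law. Hence

$$\sum_j\theta_j\,\mathbf E[G\mid j]=0. \tag{13}$$

This identity is trivial when $\theta=0$.

**Drift along the reference labels.** Now draw the starting label from $\theta^*$, and write $\mathbf E^*$ for the resulting expectation. Let $C_l$ and $V_l$ be the first and second moments of $c$ at step $l$ when $\pi_\theta$ starts from $\nu^*$. These are the moments along the second trajectory.

The first trajectory has moments $(C_*,V_*)$ at step $0$. Its next state has law $\nu^*$, because $\mu^*$ is stationary. Its moments at step $l\ge1$ are therefore $(C_{l-1},V_{l-1})$. Telescoping in (4) gives
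$$\mathbf E^*G=C_*-C_{L-1}-\zeta LV_*+\zeta\sum_{l<L}V_l.$$

By (8), $\zeta L|c|\le1$, so $|G|\le2\sum_l(|c_l|+|c_l'|)$. It follows that
$$\beta|G|\le\frac1{4L},\qquad\mathbf E^*G^2\le8L\Big(V_*+2\sum_{l<L}V_l\Big).$$
Since $16\beta L=\zeta$, the terms $V_l$ cancel:

$$\mathbf E^*[G-\beta G^2]\ge C_*-C_{L-1}-\zeta(L+\tfrac12)V_*\ge C_*-\kappa V_*-C_\infty-12\epsilon. \tag{14}$$

The last step uses $|C_{L-1}-C_\infty|\le12\epsilon^2/\kappa\le12\epsilon$.

**Potential argument.** Restore the index $n$, let $\theta^n$ be the weights at the start of round $n$, and define
$$Y=\sum_n\mathbf 1_{\mathcal E_n}\theta^*_{j_n}\log(1+\beta G_n),\qquad W=J+\sum_n\mathbf 1_{\mathcal E_n}\beta\,\theta^n_{j_n}G_n.$$
The events $\mathcal E_n$ decrease, and each is determined before its round. By (13), $\mathbf EW=J$.

Suppose that $\mathcal E_1$ holds. Let $\theta'$ be the weights just after the rollout step of the last round $n\le N$ for which $\mathcal E_n$ holds. No reference label has been removed by then, and removals only decrease the total weight. Thus
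$$Y=\sum_{j:\theta_j^*>0}\theta_j^*\log\theta'_j\le\log\|\theta'\|_1\le\log W.$$
If $\mathcal E_1$ fails, then $Y=0\le\log J=\log W$. Jensen's inequality now gives $\mathbf EY\le\log J$.

On the other hand, $j_n$ is uniform and $\log(1+\beta G_n)\ge\beta G_n-\beta^2G_n^2$. By (14),
$$\mathbf EY\ge\frac\beta J\sum_n\mathbf E\big[\mathbf 1_{\mathcal E_n}(C_*^n-\kappa V_*^n-C_\infty^n-12\epsilon)\big].$$
Comparing the two bounds proves the inequality of the lemma. Finally, $J\log J/(\beta N)\le96\epsilon(L/t)^2\log J=\tilde{\mathcal O}(\epsilon)$. $\square$

## D Proof of Theorem 2

Put $\eta_0=6\epsilon+\epsilon_v+6\tau H\epsilon_\mu$. We may assume $\eta_0\le1/2$, since the loss never exceeds one. Write $\Delta(s,u)=\mathbf E_{a\sim\psi_u}\Delta(s,a)$. For a candidate, let $\bar y(s,u)$ and $\overline{y^2}(s,u)$ be the first two conditional moments of $y$. Every candidate satisfies $|y|\le5H$, so $\lambda|y|\le1/2$.

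**Step 1: a good candidate exists.** Let $\tilde\mu$ attain $\epsilon_\mu$, and set $w_i=\max\{1,\lceil Q\sum_u\tilde\mu_{i,u}\rceil\}$. Let $\tilde\mu(u\mid i)$ be the conditional distributions, chosen arbitrarily on zero rows. Define
$$\mu'=\sum_{i,u}\frac{w_i}Q\,\tilde\mu(u\mid i)\,q_{i,u},\qquad\text{so that}\qquad\|\mu'-\mu^*\|_1\le\epsilon_\mu+D/Q.$$

Let $\pi'$ be the conditional policy of $\mu'$, equal to $\psi_1$ where it is undefined. Replacing the state marginal of $\mu'$ by $\nu^*$ moves it by at most $\|\mu'-\mu^*\|_1$. Since $0\le\Delta\le3H$ and $\mathbf E_{\mu^*}\Delta=0$,
$$\mathbf E_{s\sim\nu^*,\,a\sim\pi'}\Delta\le6H(\epsilon_\mu+D/Q).$$

The policy $\pi'$ is the average of the rules with weights $w$ and $u(i)\sim\tilde\mu(\cdot\mid i)$. One of these rules, $\check g$, therefore satisfies the same bound. Applying both sides of Assumption 2, together with (1), gives

$$\bar v^*-\bar v^{\check g}\le\sqrt\tau\;\mathbf E_{s\sim\mathrm{Unif},\,u\sim\check g}\Delta(s,u)\le6\tau H(\epsilon_\mu+D/Q)\le\eta_0. \tag{15}$$

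Since $\epsilon_v\le H$, the best approximation of $v^*$ in $\mathcal V$ has norm at most $2H$. Round it and $\bar v^*$ to their nets. Together with $\check g$, this gives a candidate with $|\bar y+\Delta|\le2\epsilon_v+3\epsilon\le2\eta_0$ everywhere.

**Step 2: this candidate passes.** Consider the level $\eta\in[\eta_0,2\eta_0)$. By the first inequality in (F2),
$$\mathbf E[e^{\pm\lambda y-\lambda^2y^2}\mid s,u]\le e^{\pm\lambda\bar y}.$$
Each bound $\hat{\mathbf E}_u[\pm y-\lambda y^2]\le\pm\bar y+\gamma_m$ thus fails with probability at most $e^{-\iota}$.

When the $U+1$ relevant bounds hold, (5) can occur only if $\Delta(s,u')>\gamma_m$. Since $M<2/(\lambda\eta)$ and $\iota\ge3$, we have $\gamma_m\ge\eta M/m$. By (15) and Markov's inequality, the candidate fails a block with probability at most
$$(U+1)e^{-\iota}+\frac{\eta}{\sqrt\tau\,\gamma_m}\le\frac{2m}{\sqrt\tau M}.$$
Its expected number of failures at a scale is at most $4\Lambda$. By (F3), the number exceeds $9\Lambda$ with probability at most $e^{-\Lambda}$.

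**Step 3: an accepted candidate rarely fails.** At any level and scale, consider a candidate whose failure probability is at least $20m/(\sqrt\tau M)$. Its expected number of failures is at least $20\Lambda$. By (F3), it fails at most $9\Lambda$ blocks with probability at most $e^{-\Lambda}$.

There are at most $1/\epsilon$ levels and at most $144H/\epsilon^2$ scales per level. Take a union bound over the events of Steps 2 and 3. With probability at least $1-\epsilon$, the algorithm accepts a candidate $(v,\bar v,g)$ at a level $\eta<2\eta_0$, and this candidate has failure probability below $20m/(\sqrt\tau M)$ at every scale. Fix that candidate and level.

**Step 4: its residuals have small tails.** The variable $\pm y-\lambda y^2$ has conditional second moment at most $\frac94\overline{y^2}$. By Chebyshev's inequality, with probability at least $3/4$,
$$\hat{\mathbf E}_u[\pm y-\lambda y^2]\ge\pm\bar y-\lambda\overline{y^2}-3\sqrt{\overline{y^2}/m}\ge\pm\bar y-2\lambda\overline{y^2}-\gamma_m.$$
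The second step uses $3\sqrt{b/m}\le\lambda b+9/(4\lambda m)$ and $\iota\ge3$.

Define $\delta_\pm(s,u)=\pm\bar y-2\lambda\overline{y^2}-2\eta$. If $\delta_\pm(s,u)>3\gamma_m$, the corresponding average in (5) exceeds its threshold with probability at least $3/4$.

For the sign $+$, let $(s,u)$ follow the stationary law of $\check g$. For the sign $-$, let it follow the stationary law of $g$. The first test in (5) covers every $u$, and the second draws $u$ from $g$. In both cases, Step 3 and Assumption 2 give
$$\Pr(\delta_\pm>3\gamma_m)\le27m/M.$$
Since $\delta_\pm\le5H\le3\gamma_1$, $\gamma_{m/2}=2\gamma_m$ and $\gamma_M\le\iota\eta$, integrating the tail yields
$$\mathbf E(\delta_\pm)_+\le3\gamma_M+\sum_{m=2,4,\dots,M}3\gamma_m\frac{27m}M=(3+81\log_2M)\gamma_M=\tilde{\mathcal O}(\eta).$$
Consequently $R_\pm:=\mathbf E(\pm\bar y)_+\le2\lambda\mathbf Ey^2+\tilde{\mathcal O}(\eta)$.

**Step 5: the variance term is absorbed.** Apply (F1) with $b=\pm2H$ under the same stationary law. The factor $-2(v(s)-b)$ has sign $\pm$ and magnitude at most $8H$. Since $|r-\bar v|\le1$,
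$$\mathbf E(\nabla v)^2\le8H(1+R_\pm),\qquad\mathbf Ey^2\le2+2\mathbf E(\nabla v)^2\le18H(1+R_\pm).$$
Thus $2\lambda\mathbf Ey^2\le\eta/2+R_\pm/2$, and hence $R_\pm=\tilde{\mathcal O}(\eta)$.

By (F1), $\bar v^{\check g}-\bar v\le R_+$ and $\bar v-\bar v^g\le R_-$. Adding these to (15) gives $\bar v^*-\bar v^g=\tilde{\mathcal O}(\eta_0)$. The failure event adds at most $\epsilon$ to the expected loss.

Each scale of each level uses at most $2\sqrt\tau M\Lambda U=\tilde{\mathcal O}(\sqrt\tau HDU/\epsilon^2)$ queries. The numbers of scales and levels are logarithmic. $\square$

## E Proof of Theorem 3

Take $\mathcal S=[D]$, $\mathcal A=[U]$ and identity features, so that every MDP is realizable. Half of the states pay reward $1$ and the others pay $0$. Each state $s$ has a special action $u_s$, drawn independently and uniformly. Put $p=3/t$ and $\delta=16\epsilon\le1/4$.

From $(s,a)$, the chain stays at $s$ with probability $1-p$ and otherwise jumps. A jump lands on a uniform paying state with probability $\frac12+\delta\mathbf 1\{a=u_s\}$. With the remaining probability it lands on a uniform nonpaying state.

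Every jump distribution gives each state a mass in $[1/(2D),3/(2D)]$, and $\nu^\pi$ is a mixture of jump distributions. Assumption 2 therefore holds with $\tau=4$. Doeblin's bound gives distance at most $(1-p/2)^t\le1/4$ after $t$ steps, which is Assumption 3. Moreover,

$$\bar v^*-\bar v^\pi=\delta\sum_s\nu^\pi(s)\big(1-\pi(u_s\mid s)\big)\ge\frac\delta{2D}\sum_s\big(1-\pi(u_s\mid s)\big). \tag{16}$$

Let a learner make at most $T\le DU/(768p\delta^2)$ queries, of which $N_s$ are at $s$. Fix $s$ and all the other special actions. Let $\mathbf E_u$ refer to the model with $u_s=u$, and let $\mathbf E_0$ refer to the model with no special action at $s$.

Stop the learner just before its number of queries at $s$ would exceed $8T/D$, and let $N_{s,u}$ count the stopped queries to $(s,u)$. The variable $F_u=\hat\pi(u\mid s)\mathbf 1\{N_s\le8T/D\}$ is determined by the stopped run.

Each query to $(s,u)$ contributes at most $-\frac p2\log(1-4\delta^2)\le3p\delta^2$ to the Kullback–Leibler divergence from the null model to model $u$. Other queries contribute nothing. The inequalities of Pinsker and Jensen give
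$$\frac1U\sum_u\mathbf E_uF_u\le\frac1U\sum_u\Big(\mathbf E_0F_u+\sqrt{\tfrac32p\delta^2\,\mathbf E_0N_{s,u}}\Big)\le\frac1U+\sqrt{\frac{12p\delta^2T}{DU}}\le\frac58.$$

In every run, at most $D/8$ states have $N_s>8T/D$. Hence $D^{-1}\sum_s\mathbf E\hat\pi(u_s\mid s)\le3/4$. By (16), the expected loss averaged over the family is at least $\delta/8=2\epsilon$. Since $DU/(768p\delta^2)=\Omega(tDU/\epsilon^2)$, the theorem follows. $\square$
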